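# Random polytopes and the worst case of linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random polytope in the sense of May and Smith is a uniformly selected region of an arbitrary arrangement of m hyperplanes in general position in Rⁿ. It is shown that worst-case linear programs survive in this model and in two of its close variants. First, for an explicit arrangement with m/n² → ∞, almost every region is a Klee–Minty cube, and Dantzig's rule started at the worst vertex visits exponentially many vertices. Second, suppose that a region is selected in proportion to its number of vertices, or that it is selected uniformly and each constraint is then discarded with probability 1/2. In either case, a polynomial bound on the expected diameter of the bounded outcomes, valid for all arrangements, is equivalent to the polynomial Hirsch conjecture. Likewise, an algorithm of strongly polynomial expected cost for all arrangements exists if and only if linear programming has a randomized strongly polynomial algorithm.

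*Key words:* Random Polytopes, Linear Programming, Simplex Method, Average-Case Complexity, Hirsch Conjecture.

## 1. Introduction

This paper asks how much of the difficulty of linear programming is removed by choosing the directions of the inequalities at random.

May and Smith [14] fixed an arbitrary arrangement of m hyperplanes in general position in Rⁿ and selected one of its regions uniformly. They proved that the expected number of vertices is at most 2ⁿ, and suggested that this may help account for the speed of the simplex method. Haimovich [8] and Adler [1] then showed that a parametric simplex path has expected length O(n). Adler, Karp and Shamir [2], Adler and Megiddo [3] and Todd [20] obtained quadratic bounds for complete algorithms. Their averages run over all 2ᵐ choices of directions, nearly all of which are infeasible when m is much larger than 2n (see [18]).

These theorems are *distribution-free*: they hold for every arrangement. Three further distribution-free statements would make the explanation convincing.

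1. Dantzig's own pivot rule is fast on average.
2. Feasible problems are easy on average, from scratch or at least from a random feasible basis.
3. The expected diameter is polynomial (compare Deza, Terlaky and Zinchenko [7]).

The last two look much weaker than their worst-case forms, which are Smale's problem of a strongly polynomial algorithm [19] and the polynomial Hirsch conjecture. For the latter only quasi-polynomial bounds are known [10], although its circuit analogue has recently been proved [16]. The diameter bounds for random polytopes in [6, 15] draw their randomness from the coefficients and are not distribution-free.

We show that the first statement is false (Theorem 1). Our main results concern the other two. In two models, each one step away from that of May and Smith, the average-case statements are *equivalent* to the worst-case ones (Theorems 2 and 3). The second equivalence also applies within the May–Smith model itself, to algorithms that insert the constraints in random order and maintain the optimum.

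The arrangements are specially constructed, so the results concern distribution-free bounds and not any particular distribution. We do not decide whether a uniformly selected region has polynomial expected diameter.

Section 2 defines the models and Section 3 treats Dantzig's rule. Section 4 embeds a given polytope in a random one. Section 5 derives the two equivalences.

## 2. Three models for random polytopes

As in [14], a polytope may be unbounded. An arrangement is in *general position* if any n of its hyperplanes meet in exactly one point and no n + 1 of them meet. An objective is in general position if it is constant on no line of the arrangement. There are then $\binom mn$ vertices and $\sum_{i\le n}\binom mi$ regions.

**Uniform model.** Select a region uniformly.

**Vertex model.** Select a vertex v uniformly. Direct the m − n inequalities that are not tight at v so that v satisfies them, and direct the other n by fair coins. Each region is thus selected in proportion to its number of vertices, and comes with a uniformly random feasible basis.

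**Relaxed model.** Select a region uniformly, and discard each of the m inequalities independently with probability 1/2.

May and Smith require the hyperplanes to have an absolutely continuous distribution. The arrangements in Theorems 1 and 2 keep their properties under small perturbations, so that requirement can be met.

The vertex model differs in one respect from the generator in [14]. That generator also starts from a random vertex v, but it directs the tight inequalities so that v minimizes an auxiliary objective c₀. For generic c₀ this matches the vertices with the regions on which c₀ is bounded below.

From such a start, any fixed objective c in general position is minimized in fewer than n expected pivots, by the argument of Haimovich and Adler. Follow the optimum of c₀ + λc as λ increases from 0. A line of the arrangement is level for just one λ, and optimality for that λ fixes the directions of its n − 1 inequalities. Each of its m − n bounded edges is therefore traversed in at most one region. The mean number of pivots is at most

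$$(m-n)\binom m{n-1}\Big/\binom mn<n .$$

Theorem 3 will show that replacing c₀ by coins restores the full difficulty of linear programming.

## 3. Random polytopes that are Klee–Minty cubes

The average region has the face numbers of a cube in the limit of large m [14]. We show that it can be the cube of Klee and Minty [11] (see also [5]). The signs of the minors below are those of a union of rank-one oriented matroids, a construction due to Lawrence and Weinberg [13].

Dantzig's largest-coefficient rule depends on how the inequalities are scaled. We treat unit normals and the scaling of [14], in which a hyperplane is written p·x = ‖p‖².

**Theorem 1.** *For n ≥ 2 and m ≥ 4n there are an arrangement and an objective in general position such that, with probability at least*

$$\Big(1-\frac{3n}{m-n}\Big)^{n+1},$$

*a uniformly selected region is a combinatorial n-cube on which the following hold for the simplex method started at the worst vertex.*

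*(a) Dantzig's rule with the scaling of [14] visits all 2ⁿ vertices, and so does the least-index rule.*

*(b) Dantzig's rule with unit normals visits at least 2ⁿ⁻² vertices.*

**Proof.** Let (α(j), β(j)), j = 1, …, m, run periodically through (+,+), (+,−), (−,−), (−,+). Put $u_k=\alpha$ for odd k and $u_k=\beta$ for even k. Put $s_0=1$ and $s_k=u_1\cdots u_k$. With τ = (n+5)!, the hyperplanes are the zero sets of

$$f_j(x)=1+a_j\cdot x=1+\sum_{k=1}^n s_k(j)\,\tau^{jk}x_k ,$$

and the objective to be minimized is x₁.

Index the columns by 0, …, n. In the minor with rows j₁ < … < j_r and columns k₁ < … < k_r, the diagonal term has the strictly largest power of τ, by the rearrangement inequality. Hence the minor equals

$$\prod_i s_{k_i}(j_i)\,\tau^{j_ik_i}\tag{1}$$

up to a relative error below 1/100. This gives general position.

Let v be the vertex on the hyperplanes j₁ < … < j_n, and put j₀ = 0, $j_{n+1}=m+1$. Cramer's rule and (1) give

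$$\operatorname{sign}f_j(v)=\varepsilon_k s_k(j)\quad\text{for } j_k<j<j_{k+1},\qquad \varepsilon_k=\prod_{i\le k}\big(-u_i(j_i)\big).\tag{2}$$

*The cubes.* Choose indices with $p_{k+1}\ge p_k+4$ and $p_n\le m-3$. Let $p_k'$ be the first index after $p_k$ at which $u_k$ takes the same value. Inspection of the period shows that

$$p_k'\le p_k+3,\qquad u_{k+1}(p_k')=-u_{k+1}(p_k).\tag{3}$$

Consider the 2ⁿ vertices with $j_k\in\{p_k,p_k'\}$ for every k. They have the same $\varepsilon_k$. If $p_k<j<p_k'$, then $u_k(j)=-u_k(p_k)$, so $\varepsilon_ks_k(j)=\varepsilon_{k-1}s_{k-1}(j)$. By (2), no $f_j$ takes both signs on these vertices, and they belong to one region. Each has n neighbors among them, so they are all the vertices of the region, which is a cube.

This produces $\binom{m-3n}{n}$ distinct regions. The probability bound follows from

$$\binom{m-3n}{n}\ge\Big(1-\frac{3n}{m-n}\Big)^n\binom mn,\qquad \binom mn\ge\Big(1-\frac n{m-n}\Big)\sum_{i\le n}\binom mi .$$

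*Their orientation.* At a vertex v, let D be the minor on the tight rows and the columns 1, …, n. Let $E_k$ be obtained from D by deleting row $j_k$ and column 1. Along the edge that leaves hyperplane $j_k$,

$$\frac{dx_1}{df_{j_k}}=(-1)^{k-1}\frac{E_k}{D}.\tag{4}$$

Suppose $j_k=p_k$. By (2), $f_{p_k}$ has sign $\varepsilon_{k-1}s_{k-1}(p_k)$ at the other end of the edge. By (1) and (4), the change in x₁ has sign

$$(-1)^{k-1}\varepsilon_{k-1}\,u_k(p_k)\prod_{i<k}u_{i+1}(j_i).$$

By (3), this sign is reversed by switching any $j_i$ with i < k. It does not depend on $j_i$ for i > k.

Let $o_k=1$ if the kth edge at the current vertex is improving, and $o_k=0$ otherwise. A pivot in direction k complements $o_k,\dots,o_n$. If k is the largest improving direction, the binary number $o_1o_2\cdots o_n$ therefore decreases by exactly one. At the worst vertex this number is 2ⁿ − 1. The least-index rule makes these choices when the constraints are listed in decreasing order of j.

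*Dantzig's rule.* The slack of constraint j is $|f_j|/\|a_j\|^\gamma$, where γ = 2 for the scaling of [14] and γ = 1 for unit normals. By (1) and (4), the absolute reduced cost in direction k is within a factor 2 of $\tau^{e_k}$, where

$$e_k=(\gamma n-k)j_k+\sum_{i<k}j_i,\qquad e_{k+1}-e_k=(\gamma n-k-1)(j_{k+1}-j_k).$$

For γ = 2 the exponents increase strictly, which proves (a). For γ = 1 they increase strictly up to k = n − 1. Each pivot then decreases $o_1\cdots o_{n-2}$ by one or leaves it unchanged, which proves (b). ∎

The expected number of pivots is thus exponential as soon as m ≥ 8n. When m/n² → ∞, the expected number of vertices visited in (a) is (1 − o(1))2ⁿ. The May–Smith bound on the number of all vertices is therefore asymptotically the best distribution-free bound for Dantzig's rule. A uniformly random starting vertex only halves the pivot count in (a), because it makes $o_1\cdots o_n$ uniform.

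## 4. Embedding a given polytope in a random one

May and Smith warn that careless generators favor large regions, as in the inspection paradox. We turn this effect into a reduction.

A given polytope Q will be placed in a background of many hyperplanes. So many background vertices lie inside Q that, with inverse polynomial probability, all the inequalities of Q receive their proper directions. The region must also reach the vertices of Q, and it must be bounded there, or the passage to general position would destroy the structure of Q. We obtain both properties by working at the codimension where a random cone ceases to meet a subspace. For such thresholds in general, see [4].

Let q be a large integer, n = q¹¹ and m = q¹⁵. The phrase "with high probability" refers to q → ∞. Coordinates in Rⁿ⁺¹ are z₀, …, z_n.

**Monte Carlo procedure for the background**

(1) Draw independent standard normal vectors φ, ψ, g₁, …, g_m in Rⁿ⁺¹.

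(2) Select n of the $g_i$ uniformly, and select uniformly one of the two unit vectors v orthogonal to them. Change the signs of the unselected $g_i$ so that $g_i\cdot v>0$.

(3) For the vertex model, give the selected $g_i$ random signs. For the relaxed model, give them the signs that make $\varphi-\frac{\varphi\cdot v}{\psi\cdot v}\psi$ a positive combination of them, and then discard each of g₁, …, g_m with probability 1/2.

(4) Let C be the cone on which $g_i\cdot z\ge0$ for all retained i.

The law of the whole experiment is invariant under orthogonal transformations.

In the relaxed model, consider the cone before any discarding. On its part where ψ·z has the sign of ψ·v, the ratio φ·z/ψ·z has its unique minimum at the ray of v if that sign is positive, and its unique maximum there otherwise. A sign pattern thus arises from at most two of the $2\binom mn$ choices of v. Given the vectors of step (1), it follows that

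$$\text{every sign pattern has probability at most } 1\Big/\binom mn.\tag{5}$$

For an integer d, put δ = q⁻¹⁰ and introduce new coordinates

$$h=z_1+\delta z_0,\quad x_1=z_1,\quad x_i=z_1+\delta z_i\ \ (2\le i\le d),\quad y=(z_{d+1},\dots,z_n).$$

We identify {h = 1} with Rⁿ. Call an outcome *d-good* if

- h, x₁, …, x_d are positive at v;
- the fiber F = C ∩ {h = 1, x = 0} is non-empty and bounded;
- the matrix with rows φ, ψ, g₁, …, g_m, h, x₁, …, x_d has no vanishing maximal minor.

The last condition makes F a simple polytope of dimension n − d.

**Lemma 1.** *For either model and all large q, there is a d with $q\le d\le q^{7/2}$ such that the outcome is d-good with probability at least $q^{-7/2}/5$. This holds even when the entries drawn in step (1) are rounded to multiples of $2^{-2m}$.*

**Proof.** Let $X_d=\{z_1=\dots=z_d=0\}$, and let κ be the largest d for which $C\cap X_d\ne\{0\}$. Put $d^*=\lfloor q^{7/2}\rfloor$.

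*Step 1: with high probability C contains no line and κ < d\*.*

Given v, the retained unselected $g_i$ are independent normal vectors conditioned on g·v > 0. With high probability there are at least m/3 of them. Each satisfies g·z < 0 with probability ∠(z,v)/π.

We use the ε-net theorem [9] for half-spaces through the origin of Rⁿ⁺¹. With probability at least 1 − 1/N, a sample of N independent points meets every such half-space whose probability exceeds an absolute constant times (n/N) log N. Hence, with high probability, every non-zero z ∈ C makes an angle O(q⁻⁴ log q) with v. In particular, C contains no line.

The squared distance from v to $X_{d^*}$ is $v_1^2+\dots+v_{d^*}^2$. With high probability this exceeds d\*/2n, which is of order $q^{-15/2}$ and much larger than q⁻⁸ log² q. So $C\cap X_{d^*}=\{0\}$.

*Step 2: with high probability κ ≥ q.*

Write each unselected vector as $g_i=s_iv+g_i'$. Here $g_i'$ is standard normal in $v^\perp$ and independent of $s_i>0$. Call i *near* if $s_i\le q^{-4}/10$. The expected number of near indices is at most 0.08n, so their number s is at most n/10 except with exponentially small probability.

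In the vertex model, let T₀ be empty and let T₁ consist of the selected and the near indices. In the relaxed model, let T₀ consist of the retained selected indices and T₁ of the near indices. Define

$$K=\{z\in v^\perp:\ g_i\cdot z=0\ (i\in T_0),\ \ g_i\cdot z\ge0\ (i\in T_1)\}.$$

On $v^\perp$, the inequalities in T₁ have independent fair directions.

For a fixed unit vector u, let $w_u$ be its nearest point in K, so that $w_u\cdot u=\|w_u\|^2\le1$. For I ⊂ T₁ with |T₀| + |I| < n, let $L_I$ be the subspace of $v^\perp$ orthogonal to the $g_i$ with i ∈ T₀ ∪ I. Almost surely, exactly one choice of directions makes I the active set at $w_u$. Indeed, the signs of the multipliers fix the directions in I, and feasibility fixes the rest. For that choice, $w_u$ is the projection of u on $L_I$.

Thus $\|w_u\|$ is distributed as the length of the projection of u on a uniformly random subspace of dimension max(n − Z, 0). In both models Z is binomial with parameters n + s and 1/2. Except with probability $e^{-\Omega(n)}$, this dimension is at least 0.4n and $w_u\cdot u\ge1/4$.

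Apply this to the 2q vectors u = ±e₁, …, ±e_q. If $e_l\perp u$, rotational invariance gives $E|w_u\cdot e_l|\le n^{-1/2}$. The sum of these quantities over all u and all such l ≤ q has mean at most $2q^2n^{-1/2}$. It is therefore at most 1/8 with high probability.

Let Π be the projection on the coordinates 1, …, q. For ξ ∈ R^q, choose u corresponding to the largest coordinate of ξ in absolute value, with the sign of that coordinate. Then

$$\xi\cdot\Pi w_u\ge\Big(\frac14-\frac18\Big)\|\xi\|_\infty .$$

So the convex hull of the $\Pi w_u$ contains the ℓ₁-ball of radius 1/8. Consequently there is a z ∈ K with Πz = −Πv and $\|z\|\le8\|\Pi v\|_1$. Since $E\|\Pi v\|_1\le q\,n^{-1/2}=q^{-9/2}$, we have $\|z\|\le q^{-17/4}$ with high probability.

The non-zero point v + z lies in $X_q$. It satisfies the retained selected inequalities and the near ones. The choice of z did not involve $g_i'$ for any remaining index i, and $s_i>q^{-4}/10$ for those indices. The probability that one of their inequalities fails is at most $m\exp(-q^{1/2}/200)$, which tends to zero.

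*Step 3: the choice of d.*

By Steps 1 and 2, there is a d with q ≤ d < d\* such that, with probability at least (1 − o(1))/d\*, the cone C contains no line and κ = d. Interchange z₀ and $z_{d+1}$. With the same probability, the set $(C\cap X_d)\setminus\{0\}$ is non-empty and convex, and z₀ does not vanish on it.

The reflection z₀ → −z₀ shows that, with at least half this probability, z₀ is positive on that set. The reflection z₁ → −z₁ preserves this last event, so requiring v₁ > 0 costs another factor 2. Moreover,

$$P(|v_1|\le\delta)\le\delta\sqrt n=q^{-9/2}.$$

When v₁ > δ, all of h, x₁, …, x_d are positive at v. Finally, $X_d=\{x=0\}$, and h = δz₀ there, so F is non-empty and bounded. The outcome is therefore d-good with probability at least (1 − o(1))/4d\*.

*Step 4: rounding.*

Given the discrete random choices, goodness depends only on the signs of the maximal minors in its definition. There are at most $2^{m+d+3}$ of these. Round the entries one at a time. A minor is an affine function of the entry being rounded, so its sign changes with probability at most $2^{-2m}$. Summing over minors and entries gives an exponentially small total. ∎

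We now insert a polytope. Let

$$Q=\{x\in \mathbf R^d:\ a_i\cdot x\ge b_i,\ i=1,\dots,\ell\},\qquad a_i\ge0,\quad a_i\ne0,\quad \ell\le3q^{7/2},\tag{6}$$

and let c·x be an objective. Put r = ⌈4 log₂ q⌉. To the m background hyperplanes in Rⁿ add those of the inequalities

$$a_i\cdot x\ge t(b_i-s\theta),\qquad t(x_1+\dots+x_d)\le s,\qquad s=1,\dots,r.\tag{7}$$

These are r parallel copies of each inequality of tQ, and r copies of one distant inequality.

Number all m′ hyperplanes, and add η(1, i, …, iⁿ) to the coefficients of the ith, constant term first. Add η(i, …, iⁿ), with i = m′ + 1, to the objective. The positive numbers θ, t, η are taken sufficiently small, in that order. Each minor relevant to general position is a polynomial in η whose leading coefficient is a non-zero Vandermonde determinant. So the resulting arrangement 𝒜 and objective are in general position.

Extend a d-good outcome by the inequalities (7). In the relaxed model, discard each of them with probability 1/2. Call the resulting instance *complete* if at least one of the r copies of each inequality remains. This has conditional probability at least 1 − (ℓ+1)q⁻⁴ = 1 − o(1).

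**Lemma 2.** *Fix the vectors of step (1). Let P be the polytope of a complete instance, and let q be large.*

*(a) In the corresponding model on 𝒜, the instance has at least half the probability that it has in the experiment above.*

*(b) For each vertex I of F and each non-degenerate vertex B of Q, there is a vertex (I,B) of P. Its tight constraints are those of I and the strongest retained copies of those of B.*

*(c) Suppose that B\* is a non-degenerate vertex minimizing c·x on Q, with positive multipliers. Then the unique optimal vertex of P has the form (I,B\*).*

**Proof.** (a) The point corresponding to v has x > 0, so it satisfies (7) strictly when t is small. For small η it remains a vertex, with the same signs. The extended sign pattern is therefore a region of 𝒜 with this vertex.

Since m′ − m = O(q^{7/2} log q) = o(m/n), both the number of vertices and the number of regions of 𝒜 are $(1+o(1))\binom mn$. This proves (a) for the vertex model and, together with (5), for the relaxed model.

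(b) First let η = 0. For small θ, the strongest retained copies of the constraints of B determine a point x = O(t) at which all other retained inequalities of (7) are strict. The n − d constraints of I determine y as an affine function of x. The other background inequalities are strict at x = 0, and hence for small t. We thus have a non-degenerate feasible basis, and it remains one for small η.

(c) For η = 0, the multipliers of the constraints of B\* at (I,B\*) are their multipliers in Q. They remain positive for small η, so no edge leaving one of these constraints is improving. Choose I so that (I,B\*) is best among the vertices of this form. Since F is bounded, the other n − d edges end at vertices (I′,B\*), and they are not improving either. The optimum is unique by general position. ∎

## 5. Equivalence of the average and the worst case

Let Δ(q) be the largest graph diameter of a bounded polytope with at most q facets. The polynomial Hirsch conjecture asserts that Δ(q) is bounded by a polynomial.

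**Theorem 2.** *Consider either the vertex model or the relaxed model.*

*(a) For all large q there is an arrangement in general position, with at most 2q¹⁵ hyperplanes in dimension q¹¹, whose random polytope is bounded and has diameter at least Δ(q) − 1 with probability at least q⁻⁴.*

*(b) Count unbounded outcomes as having diameter zero. The expected diameter is bounded by one polynomial in the number of hyperplanes, for all arrangements in general position, if and only if the polynomial Hirsch conjecture holds.*

**Proof.** Take d from Lemma 1. By averaging, fix the vectors of step (1) so that the outcome is d-good with conditional probability at least $q^{-7/2}/5$.

The value Δ(q) is attained by a simple polytope [12], whose dimension is less than q ≤ d. Its product with a cube is a simple bounded d-polytope Q₁ with at most q + 2d facets. It has vertices u and w at distance at least Δ(q). Choose coordinates in which w = 0 and

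$$Q_1=\{\xi\ge0:\ \alpha_i\cdot\xi\le1\text{ for all } i\}.$$

For small ε > 0, the projective map $x=\xi/(\sum_l\xi_l-\varepsilon)$ carries $Q_1\cap\{\sum_l\xi_l>\varepsilon\}$ onto

$$Q=\Big\{x\ge0:\ \sum_l x_l-\varepsilon\,\alpha_i\cdot x\ge1\text{ for all } i\Big\}.$$

This has the form (6). The graph of Q is that of Q₁ with w removed, and its unbounded edges start at the former neighbors of w.

Form 𝒜 from Q, and let P come from a complete instance. For η = 0, a recession direction of P has x ≥ 0 and $\sum x_l\le0$. It is then a recession direction of F, hence zero. So P is bounded, and remains bounded for small η.

Suppose that B lies on no unbounded edge of Q. By Lemma 2(b), the vertex (I,B) has n − d neighbors (I′,B) and d neighbors (I,B′). Since P is simple, these are all its neighbors.

Let w′ be a former neighbor of w, and consider any path in P from (I,u) to (I,w′). Until its second component first reaches a former neighbor of w, the path consists of vertices of this product form. Each step moves the second component along at most one edge of Q. The path therefore has at least Δ(q) − 1 edges.

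By Lemma 2(a), complete instances have probability at least $(1-o(1))q^{-7/2}/10\ge q^{-4}$. This proves (a).

If the expected diameter is at most a non-decreasing polynomial p of the number of hyperplanes, then (a) gives Δ(q) ≤ 1 + q⁴p(2q¹⁵) for large q. The converse is immediate. ∎

We turn to algorithms. The input consists of an integer arrangement and objective in general position, with the directions of all the inequalities. It also includes the feasible vertex in the vertex model, and the retained set in the relaxed model. The output is an optimal basis whenever one exists.

Call a possibly randomized algorithm *efficient on average* in a model if it meets two conditions. It uses arithmetic operations and comparisons on numbers whose size is polynomial in that of the input. For every arrangement and objective, its expected number of operations is at most a fixed polynomial in the number of hyperplanes. A *randomized strongly polynomial* algorithm meets the same size condition and solves every rational linear program in an expected number of operations polynomial in the dimensions.

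**Theorem 3.** *The following are equivalent.*

*(a) Some algorithm is efficient on average in the vertex model.*

*(b) Some algorithm is efficient on average in the relaxed model.*

*(c) Some algorithm is efficient on average in the uniform model, takes the constraints in uniformly random order, and finds an optimal basis for every initial segment that has one.*

*(d) Linear programming has a randomized strongly polynomial algorithm.*

Seidel's algorithm [17] illustrates the scheme in (c). No restriction is placed on how the optimum is updated.

**Proof.** Clearly (d) implies the other statements.

To see that (c) implies (b), list the retained constraints in random order, followed by the discarded ones in random order. The resulting order is uniform and independent of the region, and the retained set is an initial segment. It remains to derive (d) from (a) or (b).

*Normal form.* By duality, it suffices to solve an integer system Gu ≥ g in k − 1 unknowns, or to show that it has no solution. Add upper and lower bounds on u, large enough by Cramer's rule to preserve solvability. The program

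$$\text{minimize } w\quad\text{subject to}\quad Gu+w\mathbf 1\ge g$$

then has a non-empty bounded optimal set. Its value is at most zero exactly when the system is solvable, and in that case an optimal u solves the system.

Substitute $u_i=x_i$ and $w=M(x_1+\dots+x_k)$, where M exceeds all $|G_{ij}|$. Every constraint coefficient becomes positive. The usual lexicographic perturbation of the right-hand side and the objective makes the optimum non-degenerate, with positive multipliers. Its basis B\* is optimal for the unperturbed program as well.

*One trial.* Take q at least as large as the dimensions of this program and the constant required by the lemmas. Choose an integer d uniformly between q and q^{7/2}. Add variables $x_{k+1},\dots,x_d\ge0$ of unit cost, which puts the program in the form (6).

Run the procedure of Section 4 with rounded normal variables. These can be sampled in time polynomial in q, with exponentially small error in distribution. Construct 𝒜, extend the outcome, and clear denominators.

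All the small parameters can be given explicitly. Each requirement on one of them concerns the sign of a minor, which is a polynomial in that parameter of degree polynomial in q. Hadamard's inequality bounds the coefficients, and Cauchy's bound keeps the non-zero roots away from zero. It therefore suffices to use $H^{-p(q)}$, where p is a suitable fixed polynomial and H ≥ 2 bounds the integer data constructed so far. There are only a constant number of such parameters. The construction thus takes a number of operations polynomial in q, on numbers of polynomial size.

Let T, a polynomial in q, bound the expected cost of the assumed algorithm on 𝒜. Run it for at most 24q⁷T operations, abandoning any trial whose input is invalid. If it returns a basis, read off the embedded constraints in that basis and test whether they form an optimal basis of the given program.

*Probability of success.* By Lemma 1, a trial produces a complete instance with probability at least q⁻⁷/6. For each fixed 𝒜, Markov's inequality shows that the time limit is exceeded with probability at most q⁻⁷/24 in the model. By Lemma 2(a), a trial is complete and exceeds the limit with probability at most q⁻⁷/12.

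With probability at least q⁻⁷/12, the algorithm therefore finishes on a complete instance, and Lemma 2(c) yields B\*. Repeating until the test succeeds takes at most 12q⁷ trials in expectation and never gives a wrong answer. ∎

## 6. Conclusions

We have examined three ways in which the distribution-free theory of random polytopes might be extended. It does not extend to Dantzig's rule, because almost all regions of an arrangement can be Klee–Minty cubes. Extending it to a random feasible starting basis, or to maintaining the optimum under random insertion of constraints, is equivalent to the randomized form of Smale's problem. Extending it to the diameter, in the vertex model or the relaxed model, is equivalent to the polynomial Hirsch conjecture.

Two questions about the uniform model are not settled here. One is whether its expected diameter is polynomial. The other is whether some algorithm outside the scheme of Theorem 3(c) is efficient on average in it. Our embedding depends on the bias toward large regions, and uniform selection has no such bias.
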